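# On the Limits of Large-size Graph Neural Networks for Dense Random Packing and Covering LPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Small graph neural networks (GNNs) can approximate packing and covering linear programs (LPs), and they are often evaluated on dense random instances. We ask how much a larger network could gain on such instances. Let the $n\times n$ constraint matrix have independent entries from a fixed bounded, nonnegative, nonconstant law with coefficient of variation $\sigma$. We prove that the best relative gap attainable in $R\ge2$ message-passing rounds, after scaling the output to feasibility, is

$$\frac{\sigma}{\sqrt n}\Big(\sqrt{2\ln^{(\lfloor R/2\rfloor+1)}n}+O(1)\Big).$$

Here $\ln^{(k)}$ is the $k$-fold logarithm, and the $O(1)$ term is bounded in probability. A one-channel ReLU network attains this gap. The lower bound allows arbitrary message functions and any associative aggregation of $n^{1/2-\gamma}$ bits per node and round, for fixed $\gamma>0$. It follows from a communication lower bound: machines holding $\sqrt n\times\sqrt n$ tiles of the matrix can do no better in $R$ rounds, even with $n^{2-\gamma}$ bits in total.

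## 1 Introduction

Learning to Optimize (L2O) trains models on sample instances of an optimization problem. For LPs, the usual model is a GNN on the bipartite graph of constraints and variables. Li et al. [1] proved that constant width and polylogarithmic depth suffice for packing and covering LPs, by unrolling a gradient descent algorithm of Awerbuch and Khandekar [2] into an architecture called GD-Net.

Two of their benchmarks, Packing and Set Covering, use matrices with 60% nonzero entries. On the large instances of these benchmarks, a four-layer GD-Net and a network with twenty times as many parameters reach nearly the same gap [1, Table 1]. The locality lower bound [3] quoted in that work does not apply to such instances, whose graphs have constant diameter. This leads to the following question:

*At a given depth, how much can a larger or better designed GNN improve on a small one for dense random LPs?*

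### 1.1 Our contribution

We determine the optimal gap at every depth $R\ge2$, up to an additive $O(n^{-1/2})$. At any fixed depth, increasing the aggregate size from $O(\log n)$ to $n^{1/2-\gamma}$ bits does not even change the leading constant.

**Random packing and covering LPs.** We consider

$$\max\{\mathbf 1^Tx\mid Ax\le\mathbf 1,\ x\ge0\}\qquad\text{and}\qquad\min\{\mathbf 1^Ty\mid A^Ty\ge\mathbf 1,\ y\ge0\},$$

with common value OPT. Throughout, $A$ is $n\times n$ with independent entries from a fixed bounded nonnegative law, of mean $\mu$ and standard deviation $\sigma\mu>0$. An example is a 0/1 matrix of density 60%.

A nonzero output $x\ge0$ or $y\ge0$ is scored by its best feasible multiple:

$$\operatorname{gap}(x)=\mathrm{OPT}\cdot\frac{\max_i(Ax)_i}{\mathbf 1^Tx}-1,\qquad \operatorname{gap}(y)=1-\mathrm{OPT}\cdot\frac{\min_j(A^Ty)_j}{\mathbf 1^Ty}.$$

To first order, this is the relative objective error. Let $\ln^{(k)}$ be the $k$-fold iterate of $t\mapsto\max(1,\ln t)$, and let $\log^*n$ be the least $k$ with $\ln^{(k)}n=1$. Put

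$$\lambda_R=\sqrt{2\ln^{(\lfloor R/2\rfloor+1)}n}.$$

**Our results.** Each statement below holds with probability arbitrarily close to one, for a suitable constant in the $O(1)$ term.

- A one-channel network with $R\ge2$ rounds has gap at most $\sigma(\lambda_R+O(1))/\sqrt n$ (Theorem 2).
- Every $R$-round protocol on $\sqrt n\times\sqrt n$ tiles that communicates $n^{2-\gamma}$ bits has gap at least $\sigma(\lambda_R-O(1))/\sqrt n$ (Theorem 5).
- The same lower bound holds for every GNN with associative aggregates of $n^{1/2-\gamma}$ bits (Theorem 6).

The main step is Lemma 3. It shows that the constraint loads retain fresh Gaussian components, even when the entries are discrete and the messages are arbitrary adaptive functions of the tiles.

### 1.2 Related works

For worst-case packing and covering LPs, Diakonikolas and Kornowski [4] give an algorithm with $\tilde O(1/\epsilon)$ matrix-vector products and a nearly matching deterministic lower bound. For matrix games, Kornowski and Shamir [5] prove deterministic lower bounds, and Wu and Fang [6] prove randomized ones using Gaussian matrices. These results concern linear queries. For discrete entries, one such query of unlimited precision suffices [7], so a lower bound in our setting must account for bits. Loukas [8] derives depth-width bounds for GNNs from distributed computing, on specially constructed graphs. Cosson and Massoulié [9] determine the order of the value of a Gaussian game.

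The closest earlier technique is Gaussian conditioning for approximate message passing [10, 11]. Celentano, Montanari and Wu [12] prove limits of general first-order methods for estimation with Gaussian designs. Lemma 3 is an analogue of Gaussian conditioning that needs neither Gaussian entries nor linear queries. Its proof uses the rectangle property of communication protocols and the characteristic-function proof of the martingale central limit theorem.

Our algorithm is related to staged correction for the perceptron [13] and to iterative truncation [14], and we analyze it by the standard leave-one-out method. Tower-type convergence also occurs in parallel load balancing [15].

## 2 Clipped gradient descent for packing and covering LPs

For vectors in $\mathbb R^n$, write $\langle a\rangle=\frac1n\sum_ia_i$, $\langle a,a'\rangle=\frac1n\sum_ia_ia'_i$, $\|a\|_q=(\frac1n\sum_i|a_i|^q)^{1/q}$ and $\|a\|=\|a\|_2$. The unnormalized Euclidean norm and inner product are $|a|$ and $a\cdot a'$. For matrices, $\|\cdot\|$ is the operator norm. Scalar functions act entrywise.

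Constants $c,C>0$ depend only on the entry law and $\gamma$, and $C_\eta$ may also depend on $\eta$. We always take $n$ sufficiently large.

**Centered form.** Write $A=\mu(\mathbf 1\mathbf 1^T+\sigma G)$ and $W=G/\sqrt n$. The entries of $G$ are bounded, with mean zero and variance one. Hence $\|W\|\le C$ except with probability $e^{-n}$. For nonzero $u\ge0$, define

$$M(u)=\max_i\,(Wu)_i/\langle u\rangle,\qquad M^*=\min_uM(u).$$

Since $\max_i(Au)_i/\mathbf 1^Tu=\mu(1+\sigma M(u)/\sqrt n)$, the packing gap is

$$\operatorname{gap}(u)=\frac{\sigma}{\sqrt n}\cdot\frac{M(u)-M^*}{1+\sigma M^*/\sqrt n}.\tag{1}$$

By the minimax theorem, replacing $W$ by $-W^T$ changes $M^*$ to $-M^*$. Making this replacement in the numerator of (1) gives the covering gap. It therefore suffices to treat packing.

**Algorithm 1 (clipped gradient descent).** Given $K$ and $\kappa$, set $\theta_k=2^{-k-1}$, $\kappa_k=\kappa+1-3\theta_k$ and $u^0=\mathbf 1$. For $k=1,\dots,K$, compute

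$$r^k=(Wu^{k-1}-\kappa_k)_+,\qquad u^k=u^{k-1}-\operatorname{clip}(W^Tr^k,\theta_k),$$

where $\operatorname{clip}(\cdot,\theta)$ projects onto $[-\theta,\theta]$. Output $u^K$.

Each step is a clipped gradient step on the potential $\frac12|(Wu-\kappa_k)_+|^2$. All iterates lie in $[1/2,3/2]^n$.

**Lemma 1.** *Suppose $1\le K\le\log^*n$ and $\lambda_{2K}+C\le\kappa\le2\sqrt{\ln\ln n}$. Then $M(u^K)\le\kappa+2$ with probability at least $1-C/\kappa^2$.*

The proof is in Appendix A. Applying the lemma to $W$ and $-W^T$ with $K=\log^*n$ gives

$$\Pr(|M^*|\le C_\eta)\ge1-\eta/2.\tag{2}$$

**Connection to GNN.** One iteration takes two rounds of sum aggregation, with messages $W_{ij}u_j$ and $W_{ij}r_i$. Each node keeps one number, and clipping can be written with two ReLUs.

Round the messages to multiples of $n^{-3}$, so that aggregates have $O(\log n)$ bits. When $\|W\|\le C$, each iteration is $C$-Lipschitz, so rounding changes $M(u^K)$ by $o(1)$. Take $K=\min(\lfloor R/2\rfloor,\log^*n)$ and $\kappa=\lambda_R+C_\eta$. Lemma 1, (1) and (2) give the following.

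**Theorem 2.** *Fix $\eta>0$. For every $R\ge2$, there is a one-channel network with at most $R$ rounds and $O(\log n)$-bit aggregates whose packing gap is at most $\sigma(\lambda_R+C_\eta)/\sqrt n$ with probability at least $1-\eta$. The same holds for covering.*

## 3 Lower bound for tile protocols

**Tile protocols.** Divide the rows into $\lfloor\sqrt n\rfloor$ intervals $I$ of nearly equal length, and divide the columns likewise into intervals $J$. All lengths are at most $2\sqrt n$. One machine holds each tile $I\times J$.

In each round, all machines broadcast simultaneously. A message is an arbitrary function of the sender's tile, the earlier broadcasts and public coins. The output is any function of the transcript and the coins. A protocol *uses $B$ bits* if, for each value of the coins, it has at most $2^B$ transcripts.

**Fresh Gaussian components.** Let $a_J$ be $a$ with its entries outside $J$ set to zero. We measure how unevenly $a$ is spread by

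$$\|a\|_*=\max_J|a_J|/\sqrt{|J|}.$$

We use the same notation for row intervals. Note that $\|a\|\le\|a\|_*\le\|a\|_\infty$.

In the next two lemmas, $0<\gamma\le1/2$ and $\Lambda=n^{\gamma/64}$. The protocol has $R\le\ln n$ rounds, uses $n^{2-\gamma}$ bits, and outputs a vector $u$ with $\|u\|=1$.

**Lemma 3.** *There are random orthogonal projections $0=P_0\preceq P_1\preceq\dots\preceq P_{R+1}$ with $P_{R+1}u=u$ for which the following holds, except with probability $\exp(-n^{3/4})$. If $\|u\|_*\le\Lambda^{1/2}$, then for each $0\le k\le R-1$ we can write*

$$WP_{k+2}u=f+z+e,\qquad\|e\|_1\le1/\Lambda,$$

*where, for $\alpha=\|(P_{k+2}-P_k)u\|$ and all $|s|,|t|\le\Lambda^{1/2}$,*

$$\Big|\langle \exp(\mathrm i(sf+tz))\rangle-\exp(-t^2\alpha^2/2)\,\langle \exp(\mathrm isf)\rangle\Big|\le1/\Lambda.\tag{3}$$

Thus, on a uniformly random row, $z$ behaves like an $N(0,\alpha^2)$ variable independent of $f$. Its upper tail overloads some constraints, and the remaining part $u-P_{k+2}u$ must repair them. That repair creates a Gaussian tail of its own. Iterating gives the next lemma.

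**Lemma 4.** *Suppose $R\ge3$ is odd and $1\le\kappa\le\ln\ln n$. Except with probability $2\exp(-n^{3/4})$, the conditions $\|u\|_*\le\Lambda^{1/2}$ and $\|(Wu-\kappa)_+\|\le\Lambda^{-1/4}$ imply $\kappa\ge\lambda_R-C$.*

An averaging argument removes the condition on $\|u\|_*$.

**Theorem 5.** *Fix $\gamma,\eta>0$. Every tile protocol with $R\ge2$ rounds and $n^{2-\gamma}$ bits has packing gap at least $\sigma(\lambda_R-C_\eta)/\sqrt n$ with probability at least $1-\eta$. The same holds for covering.*

These three statements are proved in Appendices B, C and D.

**Remark 1.** The exponent 2 is optimal. With $n^2$ bits, one round reveals a 0/1 matrix completely.

## 4 Lower bound for GNNs

**Networks with $b$-bit aggregates.** In each round, every pair $(i,j)$ sends one message to constraint $i$ and one to variable $j$. Each node combines its $n$ messages in index order, using an associative operation on a set of size at most $2^b$.

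A message may be any function of $i$, $j$, $A_{ij}$, a random seed, and all earlier aggregates of all nodes. The output is any function of the seed and the aggregates.

This model allows identifiers, random features, edge states, global pooling of node states and any number of parameters. Exact sums or maxima of $d$ channels of $w$-bit fixed-point numbers have $b=O(d(w+\log n))$. In particular, the model contains GD-Net with such messages, and one GD-Net layer takes two rounds.

**Theorem 6.** *Fix $\gamma,\eta>0$. Every network with $R\ge2$ rounds and $b\le n^{1/2-\gamma}$ has gap at least $\sigma(\lambda_R-C_\eta)/\sqrt n$ with probability at least $1-\eta$, for packing and for covering.*

*Proof.* The claim is trivial if $R>2\log^*n$. Otherwise, let each tile broadcast its partial aggregate for each of its rows and columns. By associativity, every machine can then compute all aggregates of that round. This uses at most $4Rn^{3/2}b\le n^{2-\gamma/2}$ bits, so Theorem 5 applies. ∎

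Theorems 2 and 6 together determine the depth needed to reach the scale $n^{-1/2}$.

**Corollary 7.** *Fix $0<\gamma<1/2$ and a sufficiently large constant $\kappa$, and let $C\log n\le b\le n^{1/2-\gamma}$. The least number of rounds in which a network with $b$-bit aggregates attains gap $\kappa/\sqrt n$ with probability at least $2/3$ is $2\log^*n+O_\kappa(1)$.*

**Remark 2.** Some bound on $b$ is necessary, since the sums $\sum_j2^jA_{ij}$ reveal a 0/1 matrix in one round.

**Remark 3.** Theorem 6 allows the best scalar rescaling of the output. It does not cover the feasibility restoration of [1], which reads the $n$ constraints sequentially.

## 5 Conclusion

On dense random packing and covering LPs, every two rounds add one logarithm under the square root in the optimal gap, until the gap reaches order $n^{-1/2}$. One channel attains this law, and associative aggregates of $n^{1/2-\gamma}$ bits do not improve it. The results are asymptotic and give no numerical prediction at the sizes tested in [1].

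Three directions remain: (1) aggregates of between $\sqrt n$ and $n$ bits; (2) nodes that apply an arbitrary function to their entire row or column; (3) the $O(1)$ term for general tile protocols.

## References

[1] Q. Li, T. Ding, L. Yang, M. Ouyang, Q. Shi, R. Sun. On the power of small-size graph neural networks for linear programming. NeurIPS, 2024.

[2] B. Awerbuch, R. Khandekar. Stateless distributed gradient descent for positive linear programs. *SIAM J. Comput.*, 2009.

[3] F. Kuhn, T. Moscibroda, R. Wattenhofer. Local computation: lower and upper bounds. *J. ACM*, 2016.

[4] J. Diakonikolas, G. Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805.

[5] G. Kornowski, O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990.

[6] W. Wu, C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095.

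[7] H. Hadiji, S. Sachs, T. van Erven, W. Koolen. Towards characterizing the first-order query complexity of learning (approximate) Nash equilibria in zero-sum matrix games. arXiv:2304.12768.

[8] A. Loukas. What graph neural networks cannot learn: depth vs width. ICLR, 2020.

[9] R. Cosson, L. Massoulié. The value of random zero-sum games. arXiv:2601.07759.

[10] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.

[11] M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.

[12] M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. COLT, 2020.

[13] J. H. Kim, J. Roche. Covering cubes by random half cubes, with applications to binary neural networks. *J. Comput. Syst. Sci.*, 1998.

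[14] Y. Lyubarskii, R. Vershynin. Uncertainty principles and vector quantization. *IEEE Trans. Inf. Theory*, 2010.

[15] C. Lenzen, R. Wattenhofer. Tight bounds for parallel randomized load balancing. STOC, 2011.

[16] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[17] S. Boucheron, O. Bousquet, G. Lugosi, P. Massart. Moment inequalities for functions of independent random variables. *Ann. Probab.*, 2005.

[18] J. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. *High Dimensional Probability VII*, 2016.

## A Proof of Lemma 1

**Leaving out one row.** Fix $i$. Let $w$ be row $i$ of $W$, viewed as a vector, and let $W'$ be $W$ with that row set to zero. Primes denote the run of Algorithm 1 on $W'$, which is independent of $w$. Put

$$h=W'w,\qquad Z_k=\sum_{l<k}|w\cdot u'^{\,l}|.$$

By Hoeffding's inequality, $Z_k$ has sub-Gaussian norm at most $Ck$.

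Let $\mathcal G$ be the event that $\|W\|\le C$ and that, for every $i$,

$$\big||w|^2-1\big|\le\frac1{\ln n},\qquad Z_K\le\ln n,\qquad |h_S|^2\le C\frac{|S|}n\ln\frac{en}{|S|}\quad\text{for all }|S|\ge\sqrt n.$$

Then $\Pr(\mathcal G)\ge1-1/n$. The conditions on $w$ and $Z_K$ follow from Hoeffding's inequality. For the last condition, the entries of $h$ given $w$ are independent with sub-Gaussian norm $C/\sqrt n$. Hence $\Pr(n|h_S|^2>C(|S|+t))\le e^{-t}$, and a union bound over $S$ applies.

Since $r'^{\,l}_i=0$, we have $W'^Tr'^{\,l}=W^Tr'^{\,l}$. Induction on $k$ therefore gives, on $\mathcal G$,

$$|Wu^{k-1}-W'u'^{\,k-1}|+|r^k-r'^{\,k}|+|u^k-u'^{\,k}|\le C^kZ_k.\tag{4}$$

**One iteration.** For $\epsilon_k\in[1/\ln n,1/3]$, let $\mathcal E_k$ be the event

$$\|(Wu^{k-1}-\kappa_k+\theta_k)_+\|\le\theta_k\epsilon_k.$$

Write $r=r^k$, $d=\operatorname{clip}(W^Tr,\theta_k)$, $q=W^Tr-d$ and $\xi=r-Wd$. Then $Wu^k\le\kappa_k+\xi$, and

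$$\xi_i=r_i(1-|w|^2)-w\cdot d'-h\cdot(r-r')+w\cdot(q-q').\tag{5}$$

On $\mathcal E_k\cap\mathcal G$, (4) shows that the primed run satisfies the bound in $\mathcal E_k$ with an extra factor 2. By Chebyshev's inequality, $r-r'$ has at most $5\epsilon_k^2n$ nonzero entries.

Also $\|W^Tr\|,\|W^Tr'\|\le C\theta_k\epsilon_k$. Thus $q-q'$ has at most $C\epsilon_k^2n$ nonzero entries, and $\|d'\|\le C\epsilon_k$. Using (4), the bound on $h_S$ and $|w_j|\le C/\sqrt n$ in (5), we obtain

$$|\xi_i|\le|w\cdot d'|\,\mathbb 1\{\|d'\|\le C\epsilon_k\}+C^k\epsilon_k\sqrt{\ln(1/\epsilon_k)}\,Z_k.$$

Since $d'$ is independent of $w$, the variable $\xi_i\mathbb 1_{\mathcal E_k\cap\mathcal G}$ has sub-Gaussian norm at most $C^k\epsilon_k\sqrt{\ln(1/\epsilon_k)}$.

Choose a large constant $C_1$ and set $x_k=[C_1^k\epsilon_k^2\ln(1/\epsilon_k)]^{-1}$. Whenever $x_k\ge1$,

$$\Pr(\xi_i>\theta_k;\ \mathcal E_k\cap\mathcal G)\le e^{-3x_k},\qquad\mathbb E[(\xi_i-\theta_k)_+^2;\ \mathcal E_k\cap\mathcal G]\le\theta_{k+1}^2e^{-3x_k}.\tag{6}$$

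Define $\epsilon_{k+1}=\max(e^{-x_k},1/\ln n)$. Since $\kappa_k+\theta_k=\kappa_{k+1}-\theta_{k+1}$, Markov's inequality gives $\Pr((\mathcal E_k\cap\mathcal G)\setminus\mathcal E_{k+1})\le e^{-x_k}$.

**Iterating.** Take $\epsilon_1=\kappa e^{-\kappa^2/4}$. The Berry–Esseen and Hoeffding inequalities give

$$\mathbb E\|(W\mathbf 1-\kappa)_+\|^2\le\tfrac12e^{-\kappa^2/2}+Cn^{-1/2}\ln^2n\le e^{-\kappa^2/2}.$$

So $\mathcal E_1$ fails with probability at most $16/\kappa^2$.

The hypothesis on $\kappa$ gives $x_1\ge e^{\kappa^2/2}/(C_1\kappa^4)\ge\ln^{(K)}n$, and it makes $x_1$ large compared with $C_1$. By induction, $x_{k+1}\ge\min(e^{x_k},\ln n)$ as long as $x_k<\ln n$. Hence $x_k\ge\ln n$ for some first $k\le K$.

For this $k$, (6) and a union bound over rows give $Wu^k\le\kappa_k+\theta_k$. The total failure probability is at most $C/\kappa^2$. All later residuals vanish, so $u^K=u^k$. Finally,

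$$\langle u^K\rangle\ge1-C\sum_{l\le k}\theta_l\epsilon_l\ge1-C\epsilon_1,$$

and therefore $M(u^K)\le(\kappa+1)/(1-C\epsilon_1)\le\kappa+2$. ∎

## B Proof of Lemma 3

We use three published inequalities.

**(T1) Convex concentration [16].** If $F$ is a convex, $L$-Lipschitz function of independent variables bounded by a constant, then $\|F-\mathbb EF\|_{L^q}\le CL\sqrt q$ for $q\ge1$.

**(T2) Moment Efron–Stein inequality [17].** Let $F$ be a function of independent variables, and let $F_j'$ result from resampling the $j$th one. Put $V^+=\sum_j\mathbb E'(F-F_j')_+^2$, where $\mathbb E'$ averages over the resampling. Then $\|(F-\mathbb EF)_+\|_{L^q}\le2\sqrt q\,\|\sqrt{V^+}\|_{L^q}$ for $q\ge2$.

**(T3) Matrix moment inequality [18].** If $Z=\sum_jZ_j$ is a sum of independent centered $n\times n$ matrices, then

$$\mathbb E\|Z\|^2\le C\ln^2n\,\big(\|\mathbb EZ^TZ\|+\|\mathbb EZZ^T\|+\mathbb E\max_j\|Z_j\|^2\big).$$

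Fix the coins. Put $p=n^{1-\gamma/4}$ and $\delta=\sqrt{p/n}=\Lambda^{-8}$. The symbol $\lesssim$ hides a fixed power of $\ln n$. We discard polylogarithmically many events, each of probability at most $e^{-p/2}$. Their union has probability less than $\exp(-n^{3/4})$.

Let $\mathcal F_r$ be generated by the first $r$ rounds, and let $\mathcal F_{R+1}$ be generated by $W$. Write $\mathbb E_r$ for conditional expectation given $\mathcal F_r$, and set

$$\Delta_r=\mathbb E_rW-\mathbb E_{r-1}W,\qquad\text{so that}\qquad W=\sum_{r=1}^{R+1}\Delta_r.$$

The inputs consistent with a partial transcript form a product set over the tiles. Hence, **given $\mathcal F_{r-1}$, the tiles of $\Delta_r$ are independent and centered.** We write $X_{IJ}$ for a tile of $X$, padded with zeros.

### Step 1: Four norms

Let $\rho_J(X)=\sup_{\|a\|_*\le1}\|Xa_J\|_4$, and define

$$\nu_1(X)=\sup_{\|f\|_*,\|a\|_*\le1}\Big(\sum_{I,J}\langle f,X_{IJ}a\rangle^2\Big)^{1/2},\qquad\nu_2(X)=\Big(\sum_{I,J}\|X_{IJ}\|^4\Big)^{1/4},$$

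$$\nu_3(X)=\max_{I,J}\|X_{IJ}\|,\qquad\nu_4(X)=\Big(\sum_J\rho_J(X)^3\Big)^{1/3}.$$

Up to constant factors, we have the following upper bounds.

| | Mean | Lipschitz constant in $G$ | $L^{2p}$ norm |
|---|---|---|---|
| $\nu_1(W)$ | $n^{-1/2}$ | $n^{-1}$ | $n^{-1/2}$ |
| $\nu_2(W)$ | $1$ | $n^{-1/2}$ | $1$ |
| $\nu_3(W)$ | $n^{-1/4}$ | $n^{-1/2}$ | $\delta$ |
| $\nu_4(W)$ | $n^{-1/12}$ | $n^{-1/2}$ | $\delta$ |

The Lipschitz bounds follow by comparison with the Frobenius norm, and the last column then follows from (T1). We check the means.

For $\nu_1$, we have

$$\nu_1(W)\le\frac2n\sup\sum_{I,J}c_{IJ}\,f^TG_{IJ}a,$$

where $\sum c_{IJ}^2\le1$ and all $|f_I|,|a_J|\le1$. This is a trilinear form on three normed spaces of dimension at most $n$. Each fixed value has sub-Gaussian norm $O(1)$. Three $1/6$-nets, each of size at most $13^n$, bound the expected supremum by $C\sqrt n$.

For $\nu_2$ and $\nu_3$, use the standard bound $\Pr(\|G_{IJ}\|>C(n^{1/4}+t))\le e^{-t^2}$.

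For $\nu_4$, fix a Euclidean unit vector $a$ supported on $J$. The unnormalized $\ell_4$ norm of $Ga$ is convex and 1-Lipschitz in $G$, with mean at most $Cn^{1/4}$. Applying (T1) on a $1/2$-net of size $5^{|J|}$ gives $\mathbb E\rho_J(W)^3\le Cn^{-3/4}$.

By conditional Jensen, the last column also bounds the $L^{2p}$ norms of $\nu_j(\Delta_r)$ and of

$$\bar\nu_{j,r}=(\mathbb E_{r-1}\nu_j(\Delta_r)^4)^{1/4}.$$

By Markov's inequality, we may therefore assume

$$\nu_j(\Delta_r),\ \bar\nu_{j,r}\le C\delta\qquad(j=3,4).\tag{7}$$

### Step 2: Predictable subspaces

Start with $U_0=V_0=\{0\}$. For $r\le R$, obtain $U_r$ from $U_{r-1}$ by adding the eigenspaces of $\mathbb E_{r-1}\Delta_r^T\Delta_r$ with eigenvalue above $\delta^2$. Define $V_r$ in the same way from $\mathbb E_{r-1}\Delta_r\Delta_r^T$. Finally, put $U_{R+1}=U_R+\operatorname{span}\{u_J\}_J$ and $V_{R+1}=V_R$.

Let $P_r,Q_r$ project onto $U_r,V_r$, and let $P_r^\perp,Q_r^\perp$ be the complementary projections. All four are $\mathcal F_{r-1}$-measurable. They are block diagonal by independence of the tiles, so they do not increase $\|\cdot\|_*$.

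If an event $E$ has probability $\pi$, Jensen's and Hoeffding's inequalities give, for every matrix $\Theta$,

$$\exp\big(\operatorname{tr}\Theta^T\mathbb E[G\mid E]\big)\le \exp(C\|\Theta\|_F^2)/\pi.$$

Optimizing yields $\|\mathbb E[G\mid E]\|_F^2\le C\ln(1/\pi)$.

Let $\pi$ now be the probability of the realized transcript. Counting transcripts shows that $\ln(1/\pi)$ exceeds $n^{2-\gamma}+t$ with probability at most $e^{-t}$. Thus $\|\mathbb E_RW\|_F^2$ has $L^p$ norm at most $Cn^{1-\gamma}$.

For $r\le R$, both covariance matrices above have trace

$$\mathbb E_{r-1}\|\Delta_r\|_F^2\le\mathbb E_{r-1}\|\mathbb E_RW\|_F^2.$$

We may therefore assume that all these traces are at most $Cn^{1-\gamma}$. It follows that, for all $r\le R+1$,

$$\dim U_r,\ \dim V_r\lesssim n^{1-3\gamma/4}.\tag{8}$$

### Step 3: Concentration within a round

Let $F$ be a real function of $\Delta_r$, chosen from the information in $\mathcal F_{r-1}$. Call $F$ *$B$-regular* if, for each value of $\Delta_r$, there are $f,a$ with $\|f\|_*,\|a\|_*\le1$ such that replacing any tile $\Delta_{r,IJ}$ by $X'$ lowers $F$ by at most

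$$B\Big(|\langle f,(\Delta_{r,IJ}-X')a\rangle|+n^{-1/2}\big(\|X'\|+\textstyle\sum_{l\le r}\|\Delta_{l,IJ}\|\big)^2\Big).$$

For such a function, Minkowski's inequality gives

$$\sqrt{V^+}\le B\Big(\nu_1(\Delta_r)+\bar\nu_{1,r}+n^{-1/2}\big(\bar\nu_{2,r}+\textstyle\sum_{l\le r}\nu_2(\Delta_l)\big)^2\Big).$$

By Step 1, the right side has $L^p$ norm $\lesssim Bn^{-1/2}$. Apply (T2) conditionally on $\mathcal F_{r-1}$, integrate its $p$th power, and use Markov's inequality. Except with probability $e^{-p}$,

$$F-\mathbb E_{r-1}F\lesssim B\delta.\tag{9}$$

We also use (9) for families indexed by a predictable subset of a ball of radius $O(n)$ in $U_r\times V_r\times\mathbb R$. The families below are $n^{O(1)}$-Lipschitz in these parameters, because the matrix entries are bounded. By (8), a sufficiently fine net has at most $e^{p/2}$ points. This net can be chosen $\mathcal F_{r-1}$-measurably. Hence (9) holds **simultaneously for all parameters**, except with probability $e^{-p/2}$.

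### Step 4: Outside the subspaces

Let $r\le R$. The function

$$F=\sup_{\|f\|_*,\|a\|_*\le1}\langle f,Q_r^\perp\Delta_rP_r^\perp a\rangle$$

is 1-regular, as one sees by keeping a maximizing pair fixed. Both covariance terms in (T3) for $Q_r^\perp\Delta_rP_r^\perp$ are at most $\delta^2$. So (7) gives $\mathbb E_{r-1}F\lesssim\delta$, and (9) yields

$$\|Q_r^\perp\Delta_rP_r^\perp a\|_1\lesssim\delta\|a\|_*\qquad\text{for all }a.\tag{10}$$

Next let $Z_J$ consist of the columns of $\Delta_rP_r^\perp$ in $J$. We have $\|\mathbb E_{r-1}Z_J^TZ_J\|\le\delta^2$. The matrix $\mathbb E_{r-1}Z_JZ_J^T$ is block diagonal, with norm at most $\bar\nu_{3,r}^2$. Hence $\mathbb E_{r-1}\|Z_J\|^2\lesssim\delta^2$ by (T3).

Replacing one tile lowers $\|Z_J\|^2$ by at most $\|\Delta_{r,IJ}\|^2$. Thus $n^{-1/2}\sum_J\|Z_J\|^2$ is 1-regular. Since $\|a_J\|^2\le2n^{-1/2}\|a\|_*^2$, (9) gives

$$\sum_J\|\Delta_rP_r^\perp a_J\|^2\lesssim\delta\|a\|_*^2\qquad\text{for all }a.\tag{11}$$

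### Step 5: The accumulated variance

For $a\in U_{R+1}$ with $\|a\|_*\le\Lambda$, define the vectors

$$X_{r,J}=\Delta_rP_ra_J,\qquad g_r=\sum_{l\le r}\sum_JX_{l,J},\qquad v_r=\sum_{l\le r}\sum_J\mathbb E_{l-1}X_{l,J}^2.$$

In the last expression, $P_la$ is held fixed as a parameter. These vectors depend on $a$ only through $P_ra$. Put $Ta=g_{R+1}$, which is linear in $a$. We claim that, uniformly in $a$,

$$\big\|v_{R+1}-\|a\|^2\mathbf 1\big\|_1\lesssim\Lambda^2\sqrt\delta=\Lambda^{-2}.\tag{12}$$

This follows from three comparisons.

*First comparison.* We have $\sum_J(\sum_rX_{r,J})^2-v_{R+1}=\sum_rN_r$, where

$$N_r=\sum_J\Big(X_{r,J}^2-\mathbb E_{r-1}X_{r,J}^2+2X_{r,J}\sum_{l<r}X_{l,J}\Big).$$

For a fixed parameter $P_ra$, the summands are conditionally independent and centered. By Hölder's inequality and (7),

$$\mathbb E_{r-1}\|N_r\|^2\le C\Lambda^4\,\mathbb E_{r-1}\Big(\sum_{l\le r}\nu_4(\Delta_l)\Big)^4\lesssim\Lambda^4\delta^4.$$

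The contribution of tile $IJ$ to $X_{l,J}$ has norm at most $\sqrt2\Lambda n^{-1/4}\|\Delta_{l,IJ}\|$. By Cauchy–Schwarz, $\|N_r\|_1$ is therefore $C\Lambda^2$-regular. The uniform form of (9) gives $\|N_r\|_1\lesssim\Lambda^2\delta$.

*Second comparison.* For all $a\in\mathbb R^n$,

$$\Big\|\sum_J(Wa_J)^2-\|a\|^2\mathbf 1\Big\|_1\le2n^{-1/5}\|a\|_*^2.\tag{13}$$

To see this, fix $a$ with $\|a\|_*\le1$ and fix signs $\varepsilon_i$. The variables $\varepsilon_i((Wa_J)_i^2-\|a_J\|^2)$ are independent and centered, with subexponential norm at most $Cn^{-1/2}$. By Bernstein's inequality, their sum over $i,J$ exceeds $n^{4/5}$ with probability at most $\exp(-cn^{1.1})$. A union bound over the signs and a net of size $\exp(Cn\ln n)$ proves (13).

*Third comparison.* Since $a_J\in U_{R+1}$,

$$\sum_rX_{r,J}=Wa_J-\sum_{r\le R}\Delta_rP_r^\perp a_J.$$

By (11), (13) and Cauchy–Schwarz, the vectors $\sum_J(\sum_rX_{r,J})^2$ and $\sum_J(Wa_J)^2$ differ by $\lesssim\Lambda^2\sqrt\delta$ in $\|\cdot\|_1$. This completes the proof of (12).

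### Step 6: Characteristic functions

Let $y\in V_{k+1}$ with $\|y\|\le n$, and let $0\le\omega\le\Lambda^2$. For $r\ge k$, put

$$\Phi_r=\big\langle\exp\big(\mathrm i(y+g_r)-(\omega-v_r)_+/2\big)\big\rangle.$$

Fix $r>k$ and the parameters $(P_ra,y,\omega)$. Then $\Phi_r=\langle w\exp(\mathrm i\Delta_rP_ra)\rangle$, where $w$ is $\mathcal F_{r-1}$-measurable and all $|w_i|\le1$.

Second-order Taylor expansion shows that $\pm\operatorname{Re}\Phi_r$ and $\pm\operatorname{Im}\Phi_r$ are $C\Lambda^2$-regular. Hence, uniformly in the parameters,

$$|\Phi_r-\mathbb E_{r-1}\Phi_r|\lesssim\Lambda^2\delta.$$

For each row $i$, the variables $(X_{r,J})_i$ are conditionally independent across $J$. Comparing each with a Gaussian of the same variance gives

$$\Big|\mathbb E_{r-1}\exp\big(\mathrm i(\Delta_rP_ra)_i\big)-\exp\big(-(v_r-v_{r-1})_i/2\big)\Big|\le C\sum_J\mathbb E_{r-1}|(X_{r,J})_i|^3.$$

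By (7), the average of the right side over $i$ is at most $C\Lambda^3\delta^3$.

The nonnegative vectors $(\omega-v_r)_++v_r-v_{r-1}$ and $(\omega-v_{r-1})_+$ differ entrywise by at most $(v_{R+1}-\omega)_+$. Now take $\omega=\|a\|^2$, which uniformity permits. By (12), $|\Phi_r-\Phi_{r-1}|\lesssim\Lambda^{-2}$. Summing over $r>k$ and using (12) once more,

$$\Big|\langle\exp(\mathrm i(y+Ta))\rangle-\big\langle\exp\big(\mathrm i(y+g_k)-(\|a\|^2-v_k)_+/2\big)\big\rangle\Big|\lesssim\Lambda^{-2}.\tag{14}$$

Suppose $a\in U_k$ and $a'\in U_{R+1}\cap U_k^\perp$, with $\|a+a'\|_*\le\Lambda$. The vectors $a$ and $a+a'$ have the same $g_k$ and $v_k$. Moreover, $\|(v_k-\|a\|^2)_+\|_1\lesssim\Lambda^{-2}$ by (12). Applying (14) to both vectors gives

$$\Big|\langle\exp(\mathrm i(y+Ta+Ta'))\rangle-e^{-\|a'\|^2/2}\langle\exp(\mathrm i(y+Ta))\rangle\Big|\lesssim\Lambda^{-2}.\tag{15}$$

### Step 7: The decomposition

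Take $a=P_ku$ and $a'=(P_{k+2}-P_k)u$. Since $P_r^\perp(a+a')=0$ for $r\ge k+2$,

$$W(a+a')=Ta+Ta'+\underbrace{\sum_{r\le k+1}Q_r\Delta_rP_r^\perp(a+a')}_{y}+\underbrace{\sum_{r\le k+1}Q_r^\perp\Delta_rP_r^\perp(a+a')}_{e}.$$

Here $y\in V_{k+1}$, and $\|y\|\lesssim\sqrt n$ because the entries of $G$ are bounded. By (10), $\|e\|_1\le1/\Lambda$.

Put $f=y+Ta$ and $z=Ta'$. The vectors $a$ and $a'$ are orthogonal on every interval, so $\|sa+ta'\|_*\le\Lambda$ for $|s|,|t|\le\Lambda^{1/2}$. Applying (15) to $sy$, $sa$ and $ta'$ proves (3). ∎

## C Proof of Lemma 4

Write $R=2K+1$. Assume $\|W\|\le C$ and the conclusion of Lemma 3. Put

$$\tau_j=\|u-P_{2j}u\|,\qquad\alpha_j^2=\tau_j^2-\tau_{j+1}^2.$$

Then $\tau_0=1$ and $\tau_{K+1}=0$.

**A Gaussian tail must be repaired.** For $0\le j\le K$, write $WP_{2j+2}u=f+z+e$ as in Lemma 3, and let $Z$ be standard normal. For fixed smooth compactly supported functions $\phi,\psi$, Fourier inversion and (3) give

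$$\langle\phi(f)\psi(z)\rangle=\langle\phi(f)\rangle\,\mathbb E\psi(\alpha_jZ)+O(1/\Lambda).\tag{16}$$

The error bound is unchanged when $\psi$ is translated. Taking $s=0$ in (3) also permits $\phi\equiv1$.

The case $\phi\equiv1$ shows that $|z_i|\le4$ on at least 90% of the rows. Since $\|f+z+e\|\le C$ and $\|e\|_1\le1/\Lambda$, there is a constant $C_2$ such that $|f_i|\le C_2$ on at least half of the rows.

Set $\kappa'=\kappa+C_2+5$. Choose $\phi$ and $\psi$ with values in $[0,1]$, equal to one on $[-C_2,C_2]$ and $[\kappa',\kappa'+1]$ respectively, and supported within distance one of those intervals. By (16), the fraction of rows with $f_i+z_i\ge\kappa+3$ is at least

$$\tfrac12\Pr(\kappa'\le\alpha_jZ\le\kappa'+1)-O(1/\Lambda).$$

Every such row satisfies at least one of

$$|e_i|\ge1,\qquad(Wu)_i\ge\kappa+1,\qquad|(W(u-P_{2j+2}u))_i|\ge1.$$

The corresponding fractions of rows are at most $\Lambda^{-1}$, $\Lambda^{-1/2}$ and $C\tau_{j+1}^2$. Therefore, when $\alpha_j>0$,

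$$\exp\big(-(\kappa'/\alpha_j+1)^2/2\big)\le C\big(\tau_{j+1}^2+\Lambda^{-1/2}\big).\tag{17}$$

**Iterating backward.** Put $x_j=(\kappa'/\tau_j)^2\ge25$, so that $x_{K+1}=\infty$. We claim

$$x_j\ge c\min(\ln n,\ln x_{j+1}).\tag{18}$$

If $\tau_{j+1}\ge\tau_j/2$, then $x_j\ge x_{j+1}/4$, which suffices. Otherwise $\alpha_j\ge\tau_j/2$, and the left side of (17) is at least $e^{-3x_j}$. Hence either $x_j\ge c\ln n$, or $x_{j+1}\le C\kappa'^2e^{3x_j}\le e^{Cx_j}$. This proves (18).

Take $c\le1/2$ and $c'=c/2$. Downward induction from $j=K$ gives

$$x_j\ge c'\ln^{(K-j+1)}n.$$

Indeed, write $\ell=\ln^{(K-j+1)}n$. If $\ell\le2\ln(1/c')$, then $c'\ell\le1\le x_j$. Otherwise the induction hypothesis gives $\ln x_{j+1}\ge\ell/2$, and (18) applies. In particular, $x_1\ge c'\ln^{(K)}n$.

**The leading constant.** If $\tau_1\ge1/\kappa'$, then $x_1\le\kappa'^4$. Otherwise $\kappa'/\alpha_0\le\kappa'+1$. In that case, apply (17) with $j=0$, where the term $\Lambda^{-1/2}$ is negligible because $\kappa\le\ln\ln n$. In both cases,

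$$c'\ln^{(K)}n\le x_1\le C\kappa'^2e^{(\kappa'+2)^2/2}.$$

Taking logarithms gives $2\ln^{(K+1)}n\le(\kappa+C)^2$. ∎

## D Proof of Theorem 5

Rename the exponent so that the protocol uses at most $n^{2-2\gamma}$ bits, with $\gamma\le1/2$. The theorem is trivial for $R>2\log^*n$. Adding an idle round if necessary, assume $R$ is odd. This does not change $\lambda_R$.

By (1) and (2), it suffices to prove the following: if $1\le\kappa\le\ln\ln n$ and $\Pr(M(u)\le\kappa)\ge1/n$, then $\kappa\ge\lambda_R-C$. Normalize the output so that $\|u\|=1$.

**The output has nonnegligible mean.** For a fixed $a$ with $\|a\|=1$, the entries of $Wa$ are independent, with mean zero, variance one and bounded fourth moment. Each is therefore at least $c$ with probability at least $c$. By Chernoff's bound, $\|(Wa)_+\|\ge c$ except with probability $e^{-cn}$.

Unit vectors with at most $n/\ln^2n$ nonzero entries have a net of any fixed accuracy and size $e^{O(n/\ln n)}$. Together with $\|W\|\le C$, this makes the preceding bound simultaneous over all such vectors.

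Suppose $\langle u\rangle\le\ln^{-2}n$. At most $n/\ln^2n$ entries of $u$ exceed $\ln n$, and the remaining part has squared norm at most $1/\ln n$. Hence $\|(Wu)_+\|\ge c>\kappa\langle u\rangle$, so $M(u)>\kappa$. Consequently, with probability at least $1/(2n)$,

$$Wu\le\kappa\langle u\rangle\qquad\text{and}\qquad\langle u\rangle\ge\ln^{-2}n.\tag{19}$$

**Guessing the heavy intervals.** Put $H=\Lambda^{1/3}$, and call $J$ *heavy* if $|u_J|>H\sqrt{|J|}$. The heavy intervals contain at most $n/H^2$ columns, and there are at most $2^{\sqrt n}$ possibilities for their union. So there is a fixed set $\mathcal H$ such that, with probability

$$\pi\ge2^{-\sqrt n}/(2n),$$

this union equals $\mathcal H$ and (19) holds. Call that outcome a success.

**Averaging them away.** Build a new protocol. Its public coins supply $m=\lfloor H^2\rfloor$ independent fresh copies of the columns in $\mathcal H$. Let $W^{(l)}$ be $W$ with these columns replaced by the $l$th copy.

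Run the old protocol on all $W^{(l)}$ in parallel, with independent coins, and obtain outputs $u^{(l)}$. Output the normalization of

$$\bar u=\frac1m\sum_lu^{(l)}_{\mathcal H^c},$$

or output $\mathbf 1$ if $\bar u=0$. The new protocol has $R$ rounds and uses at most $n^{2-\gamma}$ bits.

Given the columns outside $\mathcal H$, the runs are independent and identically distributed. By Jensen's inequality, all of them succeed with probability at least $\pi^m\ge\exp(-n^{0.6})$.

The fresh columns, scaled as in $W$, together form a matrix with at most $n$ columns. Its norm is at most $C$ except with probability $e^{-n}$. On that event,

$$\zeta=\frac1m\sum_lW^{(l)}u^{(l)}_{\mathcal H}\qquad\text{satisfies}\qquad\|\zeta\|\le\frac C{\sqrt m}\le\frac CH.$$

Cauchy–Schwarz gives $\langle u^{(l)}_{\mathcal H}\rangle\le1/H$. When all runs succeed, averaging (19) therefore yields

$$W\bar u+\zeta\le\kappa(\|\bar u\|+1/H),\qquad\|\bar u\|\ge\langle\bar u\rangle\ge\tfrac12\ln^{-2}n,\qquad\|\bar u\|_*\le H.$$

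Thus $\hat u=\bar u/\|\bar u\|$ satisfies

$$\|\hat u\|_*\le\Lambda^{1/2},\qquad\|(W\hat u-\kappa)_+\|\le\Lambda^{-1/4}.$$

This happens with probability at least $\exp(-n^{0.6})-e^{-n}$, which exceeds the exceptional probability in Lemma 4. That lemma gives $\kappa\ge\lambda_R-C$, as required. ∎
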